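\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}

\title{Uniqueness and Multiplicity in Mean Field Games of Dynamic Ticket
Pricing with Overselling and Cancellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uniqueness in the ticket-pricing Mean Field Game of Chen and Nakano,
who proved existence under a price cap and a rule for breaking ties among
prices that attract no demand. Suppose that the overbooking penalty is convex,
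that bookings are canceled independently at a common rate, and that a
cancellation costs at most the monopoly choke price. For competition parameter
$\epsilon>0$, we prove that their equilibrium is unique for every capacity,
horizon, discount rate, cancellation rate, and initial distribution if and only
if the largest marginal penalty is at most $2/(2+\epsilon)$. We obtain the
corresponding exact condition for a class of continuous monotone tie-breaking
rules. Within this class, only the rule that quotes the choke price gives
uniqueness for all convex penalties. Existence holds without the price cap, and
the strict-capacity model without cancellations has a unique equilibrium for
every $\epsilon$. A separate criterion proves uniqueness for Chen and Nakano's
benchmark calibration with quadratic penalty, which lies above the threshold.
\end{abstract}

\section{Introduction}

An airline that has sold more tickets than it has seats may prefer to stop
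selling and wait for cancellations. Every sufficiently high fare achieves this,
so the airline is indifferent among them. Its competitors are not, because their
demand depends on the mean quoted fare. A Mean Field Game (MFG) of ticket
pricing with overselling must therefore specify what non-selling firms quote.

\citet{CN} formulate such a game by adding overselling, cancellations, and
terminal penalties to the strict-capacity model of \citet{APS}. They fix a
tie-breaking rule and prove that an equilibrium exists when prices are capped
and some firms are initially able to sell. They leave uniqueness open, noting
that the argument for the strict-capacity model needs positive sales
intensities and weak competition.

This paper makes four contributions. First, it proves existence without the
price cap or the condition on the initial distribution, for a class of
continuous monotone tie-breaking rules. Second, for convex penalties and
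independent cancellations, it gives a uniqueness condition that does not
involve the horizon, capacity, discount rate, cancellation rate, or initial
distribution. The condition always holds for the rule that quotes the choke
price, and it removes the weak-competition restriction from the strict-capacity
model. Third, it shows that the condition is exact when the competition
parameter $\epsilon$ is positive and the cancellation cost is at most one:
whenever it fails, some market has two equilibria. For the rule of \citet{CN},
the condition says that the largest marginal penalty is at most
$2/(2+\epsilon)$. Fourth, it proves uniqueness for their benchmark calibration
with quadratic penalty by a quantitative criterion that applies above this
threshold.

The main step toward uniqueness is a comparison between the market choke price
and the value of a seller who holds a single ticket. Multiplicity is obtained
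from two disjoint sets of price paths that are invariant under the equilibrium
map. All results concern the non-atomic game, and the proofs are in the
appendices.

\section{Related Literature}

Uniqueness in MFGs over long horizons usually rests on the monotonicity argument
of \citet{LL}; see \citet{GMS} for finite state spaces. \citet{CDF} treat
finite-state games whose transition rates depend on the state distribution,
assuming strongly monotone costs. In the present game the interaction is through
prices and there is no such cost. Examples of multiplicity in other MFGs appear
in \citep{BF,CDFP}.

The linear demand system and the passage between prices and quantities come from
\citet{CS}. For diffusion models in which demand is not truncated at zero,
\citet{GM} use this passage and an energy identity to prove uniqueness for every
$\epsilon$; see also \citep{GIN,CLT}. Lemma~\ref{lem:energy} adapts their
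argument. Truncation adds a term of no definite sign, and our work concerns that
term. Assigning the choke price to firms without demand is a familiar convention
in Bertrand oligopoly \citep{LS}.

In ticket pricing, \citet[Theorems 2.2 and 2.3]{APS} prove existence and
uniqueness for small $\epsilon$. Their uniqueness bound is $2/(K-1)$, where $K$
is the capacity. Our existence proof follows \citet{CN} in combining a static
price equation with Schauder's theorem. Concavity of the value function in
inventory is classical in single-firm pricing \citep{GvR,ZZ}, and
Lemma~\ref{lem:structure} gives the version needed here.

\section{Mean Field Game Framework and Equilibrium Selection}

\subsection{Inventory, demand, and penalties}\label{sec:model}

Each firm has capacity $K\ge1$ and may oversell by at most $M\ge0$ tickets. Put
$n=K+M$. We count inventory from the lower sales boundary, so state
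$k\in\{0,\dots,n\}$ carries $n-k$ bookings and is the state $k-M$ of \citet{CN}.
Prices lie in $\mathcal A=[0,P]\cap\mathbb R$, where $P\in[1,\infty]$.

A firm in state $k\ge1$ that quotes $p$ sells at rate $(b(t)-p)^+$ and then
moves to $k-1$. We call $b(t)$ the \emph{choke price}. Cancellations move the
firm to $k+1$ at a continuous rate $\mu_k(t)\ge0$, with $\mu_n=0$, and cost
$R\ge0$ each. The discount rate is $r\ge0$. At time $T>0$ the firm pays a penalty
$\Psi_k\ge0$, with $\Psi_k=0$ for $k\ge M$. The marginal penalties are
$\psi_k=\Psi_{k-1}-\Psi_k$.

Write $C_k=V_k-V_{k-1}$. The Hamilton--Jacobi--Bellman (HJB) equations are
\begin{equation}\label{eq:hjb}
 -\dot V_k=-rV_k+H_k+\mu_k(C_{k+1}-R),\qquad V_k(T)=-\Psi_k,
\end{equation}
where $H_0=0$ and $H_k=\max_{p\in\mathcal A}(b-p)^+(p-C_k)$ for $k\ge1$. Terms
multiplied by a zero boundary rate are omitted throughout. Given prices $p_k$,
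put $\lambda_k=(b-p_k)^+$ and $\lambda_0=0$. The inventory distribution solves
the Kolmogorov equation
\begin{equation}\label{eq:kfe}
 \dot m=\mathcal L^*m,\quad m(0)=m^0,\qquad
 (\mathcal L\varphi)_k=\lambda_k(\varphi_{k-1}-\varphi_k)
 +\mu_k(\varphi_{k+1}-\varphi_k),
\end{equation}
where $m^0$ is any probability vector. With competition parameter
$\epsilon\ge0$, market consistency reads
\begin{equation}\label{eq:cons}
 b=\frac{1+\epsilon\sum_{k\ge1}m_kp_k}{1+\epsilon\sum_{k\ge1}m_k}.
\end{equation}
This is the condition of \citet{CN} with the mean quoted price substituted into
the demand function. It remains meaningful when no firm can sell.

All results except existence use the following structure.

\begin{assumption}[Convex penalty and independent cancellations]\label{ass}
The marginal penalties satisfy $\psi_1\ge\dots\ge\psi_n\ge0$, and
$\mu_k(t)=\gamma(t)(n-k)$ for a continuous function $\gamma\ge0$.
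\end{assumption}

Every specification studied by \citet{CN} has this form. For $M\ge1$, their
linear penalty $\Psi_k=c_1(M-k)^+$ has $\psi_1=c_1$, and their quadratic penalty
$\Psi_k=c_2((M-k)^+)^2$ has $\psi_1=c_2(2M-1)$.

\subsection{Tie-breaking rules and equilibrium}

If $C_k<b$, the optimal price is $(b+C_k)^+/2$. If $C_k\ge b$, every admissible
price $p\ge b$ is optimal. A \emph{tie-breaking rule} is a continuous
nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It
selects
\begin{equation}\label{eq:rule}
 p_k=\begin{cases}
 (b+C_k)^+/2,&C_k<b,\\
 \min\{P,\;b+\omega(C_k-b)\},&C_k\ge b.
 \end{cases}
\end{equation}
The rule of \citet{CN} is $\omega(x)=x/2$. We call $\omega\equiv0$ the
\emph{choke-price rule}.

\begin{definition}[Equilibrium]
A \emph{Markovian equilibrium} consists of bounded measurable $\mathcal A$-valued
paths $b,p_1,\dots,p_n$ and absolutely continuous paths $V,m$ such that, for
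almost every $t$:
\begin{enumerate}
\item[(i)] $V$ solves \eqref{eq:hjb} and $p_k$ attains the maximum in $H_k$;
\item[(ii)] $m$ solves \eqref{eq:kfe}; and
\item[(iii)] the consistency condition \eqref{eq:cons} holds.
\end{enumerate}
It is \emph{$\omega$-selected} if \eqref{eq:rule} also holds. Paths that agree
almost everywhere are identified.
\end{definition}

By the usual verification argument, (i) means that $V$ is the value function and
that $p$ is optimal from every initial time and state. For $\omega(x)=x/2$ we
thus recover the selected equilibrium of \citet{CN}.

Let $z_k=(p_k-b)^+$ be the excess of a quote over the choke price, with $z_0=0$.
Since $b-p_k=\lambda_k-z_k$ for $k\ge1$, condition \eqref{eq:cons} is equivalent
to
\begin{equation}\label{eq:QZ}
 b=1-\epsilon Q+\epsilon Z,\qquad
 Q=\sum_km_k\lambda_k,\qquad Z=\sum_km_kz_k.
\end{equation}
Without $Z$, this would be the inverse demand of a Cournot game.

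\subsection{Existence, uniqueness, and multiplicity}

\begin{proposition}[Existence]\label{prop:exist}
For all data as in Section~\ref{sec:model} and every tie-breaking rule $\omega$,
an $\omega$-selected equilibrium exists.
\end{proposition}

This contains the existence result of \citet[Proposition 3.1]{CN}, and it also
allows $P=\infty$ and $m^0_0=1$. The remaining results involve the constants
\[
 b_*=\frac{2}{2+\epsilon},\qquad \theta=1-b_*=\frac{\epsilon}{2+\epsilon}.
\]
The number $b_*$ is the choke price that prevails when all firms can sell and
attach no value to their inventory.

\begin{proposition}[Uniqueness]\label{prop:unique}
Let Assumption~\ref{ass} hold, and put $w=\max\{0,\;\psi_1-b_*,\;R-1\}$.
If $\omega(w)=0$, there is exactly one $\omega$-selected equilibrium, and it
satisfies $C_k\le b+w$ for all $k$. If $w=0$, all Markovian equilibria, however
ties are broken, have the same $(b,V,m)$.
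\end{proposition}

\begin{proposition}[Multiplicity]\label{prop:multi}
Fix $\epsilon>0$, $R\ge0$, $P\in[1,\infty]$, an overselling depth $M$, and a
penalty as in Assumption~\ref{ass}. Suppose that $\psi_1>b_*$ and
$\omega(\psi_1-b_*)>0$. Then there are $K$, $T$, $r>0$, a constant cancellation
rate $\gamma>0$, and $m^0$ for which the game has at least two $\omega$-selected
equilibria, with different choke prices and different inventory distributions.
\end{proposition}

Together, the last two propositions give the main result.

\begin{theorem}[Exact uniqueness threshold]\label{thm:main}
Fix $\epsilon>0$, $R\in[0,1]$, $P\in[1,\infty]$, an overselling depth $M$, a
penalty, and a tie-breaking rule $\omega$. Under Assumption~\ref{ass}, the
$\omega$-selected equilibrium is unique for every $(K,T,r,\gamma,m^0)$ if and
only if
\[
 \omega\Bigl(\bigl(\psi_1-\tfrac{2}{2+\epsilon}\bigr)^+\Bigr)=0.
\]
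\end{theorem}

For the rule of \citet{CN} and $M\ge1$, the condition becomes
\[
 c_1\le\frac{2}{2+\epsilon}\quad\text{(linear penalty)},\qquad
 c_2(2M-1)\le\frac{2}{2+\epsilon}\quad\text{(quadratic penalty)}.
\]
If $\psi_1\ge1$, it fails for every $\epsilon>0$, however small. By contrast,
Proposition~\ref{prop:unique} shows that the choke-price rule gives uniqueness
under Assumption~\ref{ass} for all $\epsilon$, $\psi_1$, and $R$. It is the only
such rule: if $\omega(x)>0$ for some $x$, Proposition~\ref{prop:multi} applies
to the linear penalty with $c_1=b_*+x$.

The strict-capacity game of \citet{APS} is the case $M=0$, $\gamma=0$, $R=0$,
$P=\infty$. There $w=0$, so the equilibrium paths $(b,V,m)$ exist and are unique
for every $\epsilon$, $K$, $T$, $r$, and $m^0$.

The two equilibria in Proposition~\ref{prop:multi} have a simple interpretation.
A small group of firms starts one sale above the lower boundary. If they wait,
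their high quotes raise the choke price near departure. Tickets recovered through
cancellations then become more valuable, which justifies waiting. If they sell
early, they drop out of the mean quoted price, and the lower future choke price
justifies selling.

\section{Uniqueness for the Benchmark Calibration}\label{sec:bench}

Above the threshold, uniqueness depends on the remaining data. The next criterion
applies when firms are unlikely to reach states with large excess quotes. Let $Y$
be the chain on $\{0,1,2,\dots\}$ that jumps up at rate $\Lambda$ and down at rate
$\gamma(t)y$ from state $y$, with $\mathbb P(Y_0=n-k)=m^0_k$. It counts the
bookings of a firm that always sells at rate $\Lambda$.

\begin{proposition}[A criterion above the threshold]\label{prop:crit}
Let Assumption~\ref{ass} hold, with $r>0$ and $\omega(x)=x/2$. Suppose that every
selected equilibrium satisfies $b\le2\Lambda$ and $z_k(t)\le\phi(t,n-k)$, where
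$\Lambda$ is a constant and $\phi\ge0$ is measurable and nondecreasing in its
second argument. Put $I=\int_0^T\mathbb E[\phi(t,Y_t+1)^2]\,dt$. If
$\epsilon(\Lambda+2I)<16r$, the selected equilibrium is unique.
\end{proposition}

The benchmark of \citet{CN} with quadratic penalty has
\begin{equation}\label{eq:bench}
\begin{gathered}
 K=100,\quad M=20,\quad T=200,\quad r=0.04,\quad \epsilon=0.4,\\
 \gamma=0.005,\quad R=0.3,\quad c_2=0.1,\quad P=12,
\end{gathered}
\end{equation}
and the initial number of bookings is uniform on
$\{46,\dots,50\}\cup\{76,\dots,80\}$. Here $\psi_1=3.9$ exceeds $b_*=5/6$.

\begin{proposition}[Benchmark uniqueness]\label{prop:bench}
For these data and $\omega(x)=x/2$, the selected equilibrium is unique.
\end{proposition}

Their experiments with no penalty and with $c_2=0.01$ are covered directly by
Proposition~\ref{prop:unique}. For their rule, we do not decide the other
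experiments with $\epsilon>0$.

\section{Conclusion}

With convex penalties, independent cancellations, $\epsilon>0$, and $R\le1$,
whether the selected equilibrium is unique in all markets depends only on the
tie-breaking rule and on the excess of the largest marginal penalty over
$2/(2+\epsilon)$. Tie-breaking is therefore a substantive modeling choice, and
the choke-price rule removes the multiplicity.

Some questions remain. The markets constructed in Appendix~\ref{app:multi} have
large capacity, a long horizon, and small discount and cancellation rates, and we
do not characterize all markets with several equilibria. For $R>1$, our
conditions for uniqueness and for multiplicity need not be complementary.

\appendix

\section{Existence of a Selected Equilibrium}\label{app:exist}

We use the standard comparison principle for cooperative systems \citep{W}.
Suppose that $G(t,x)$ is measurable in $t$, locally Lipschitz in $x$ uniformly in
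$t$, and that $G_k$ is nondecreasing in $x_j$ for $j\ne k$. If $x,y$ are
absolutely continuous, $-\dot x\le G(t,x)$, $-\dot y\ge G(t,y)$, and
$x(T)\le y(T)$, then $x\le y$ on $[0,T]$.

We prove Proposition~\ref{prop:exist}. For $y\in\mathcal A$, put
\[
 \lambda(y,x)=\min\{y,\tfrac12(y-x)^+\},\qquad
 z(y,x)=\min\{P-y,\;\omega((x-y)^+)\}.
\]
Every optimal price gives $\lambda_k=\lambda(b,C_k)$, and rule \eqref{eq:rule}
gives $z_k=z(b,C_k)$. For fixed $(m,C)$, the function
\[
 y\longmapsto y-1+\epsilon\sum_{k\ge1}m_k\,[\lambda(y,C_k)-z(y,C_k)]
\]
is continuous and strictly increasing. It is negative at $0$ and nonnegative at
$\min\{P,\max(1,C_1,\dots,C_n)\}$. It therefore has a unique zero $B(m,C)$, which
is at most this last value and is continuous in $(m,C)$.

Given a continuous $\mathcal A$-valued path $b$, the Hamiltonian
$H_k=\max_{0\le l\le b}l(b-l-C_k)$ is Lipschitz and nonincreasing in $C_k$. Hence
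\eqref{eq:hjb} has a unique solution, and \eqref{eq:kfe} with rates
$\lambda(b,C_k)$ then determines $m$. Set $\Gamma(b)=B(m,C)$. By \eqref{eq:QZ},
the fixed points of $\Gamma$ are the choke prices of the $\omega$-selected
equilibria. On bounded sets of paths, $(m,C)$ depends continuously on $b$ and is
uniformly bounded and Lipschitz in time. Thus $\Gamma$ is continuous and compact
in the supremum norm.

The marginal values solve the cooperative system
\begin{equation}\label{eq:Cgen}
 -\dot C_k=-rC_k+H_k-H_{k-1}+\mu_k(C_{k+1}-R)-\mu_{k-1}(C_k-R),
 \qquad C_k(T)=\psi_k.
\end{equation}
Let $\bar\mu=\max_{k,t}\mu_k(t)$ and
$\bar B(t)=R+\max(1,\psi_1,\dots,\psi_n)\,e^{\bar\mu(T-t)}$. If $b\le\bar B$,
the vector with all entries equal to $\bar B$ is a supersolution, because its
Hamiltonians vanish. So $C_k\le\bar B$, and $\Gamma$ preserves the closed convex
set $\{0\le b\le\min(P,\bar B)\}$. Schauder's theorem gives a fixed point.\qed

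\section{Uniqueness of the Selected Equilibrium}\label{app:unique}

Assumption~\ref{ass} is in force from now on. Put $\rho=r+\gamma$ and
$h(x)=(x^+)^2/4$. Equation~\eqref{eq:Cgen} becomes
\begin{equation}\label{eq:C}
 -\dot C_k=-\rho C_k+\gamma R+H_k-H_{k-1}+\mu_k(C_{k+1}-C_k).
\end{equation}
We define an auxiliary component $C_{n+1}$ by the same equation, with
$\mu_{n+1}=\psi_{n+1}=0$. Since $\mu_n=0$, it does not affect the others.

\begin{lemma}\label{lem:structure}
Let $b,\tilde b$ be bounded measurable $\mathcal A$-valued paths, with marginal
values $C,\tilde C$.
\begin{enumerate}
\item[(i)] We have $C_1\ge\dots\ge C_{n+1}\ge0$. Hence, for $k\ge1$, the rate
$\lambda_k=(b-C_k)^+/2$ is nondecreasing in $k$ and $H_k=\lambda_k^2=h(b-C_k)$.
\item[(ii)] If $b\le\tilde b+s$ on $[t,T]$ for a constant $s\ge0$, then
$C_k\le\tilde C_k+s$ on $[t,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
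The zero vector is a subsolution of \eqref{eq:C}, so $C\ge0$. Put
$\Delta_k=C_k-C_{k+1}$ and write $H_{k+1}-H_k=\ell_k\Delta_k$, with $\ell_k\ge0$
bounded. For $1\le k\le n$,
\[
 -\dot\Delta_k=-(\rho+\ell_k+\mu_k)\Delta_k+\ell_{k-1}\Delta_{k-1}
 +\mu_{k+1}\Delta_{k+1},
\]
where $\ell_0\Delta_0$ stands for $H_1\ge0$. This linear system is cooperative
and has nonnegative data, which proves (i). By (i) and the convexity of $h$, the
map $y\mapsto h(y-\tilde C_k)-h(y-\tilde C_{k-1})$ is nondecreasing for $k\ge2$,
as is $y\mapsto h(y-\tilde C_1)$. Since $b-s\le\tilde b$, the vector $\tilde C+s$
is a supersolution of the system driven by $b$. This proves (ii).
\end{proof}

Put $A_k=b-2\lambda_k$, so that $A_0=b$ and $A_k=\min(C_k,b)$ for $k\ge1$. Then
\eqref{eq:QZ} is equivalent to
\begin{equation}\label{eq:bstar}
 b=b_*+\theta\sum_{k=0}^nm_k(A_k+2z_k).
\end{equation}
In particular $b\ge b_*$ in equilibrium. The next lemma is the key step.

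\begin{lemma}\label{lem:key}
Let $w$ be as in Proposition~\ref{prop:unique}. Consider a Markovian equilibrium
in which $Z(t)=0$ at almost every time with $C_1(t)<b(t)+w$. Then $C_1\le b+w$
and $\epsilon Z=0$ almost everywhere.
\end{lemma}

\begin{proof}
Put $R_1=\min(R,1)$ and let $U\ge0$ solve
\[
 -\dot U=-\rho U+\gamma R_1+h(b-U),\qquad U(T)=b_*.
\]
Thus $U$ is the value of a single ticket with salvage value $b_*$. For the scalar
equation $-\dot y=-\rho y+\gamma R+h(b-y)$, the function $C_1$ is a subsolution by
Lemma~\ref{lem:structure}, and $U+w$ is a supersolution because
$\rho w\ge\gamma(R-R_1)$. Hence
\begin{equation}\label{eq:CU}
 C_1\le U+w.
\end{equation}
We will show that $U\le b$.

\paragraph{Step 1: shifted marginal values.}
For $0\le k\le n$, put $W_k=\min(C_{k+1},U)$. This is nonnegative and
nonincreasing in $k$. We claim that, almost everywhere,
\begin{equation}\label{eq:W}
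 -\dot W_k\ge-\rho W_k+\gamma R_1+h(A_k-W_k)+(\mathcal LW)_k.
\end{equation}
At almost every time, $(W_k,\dot W_k)$ equals $(U,\dot U)$ or
$(C_{k+1},\dot C_{k+1})$. In the first case $W_{k-1}=U$ if $k\ge1$, so
$(\mathcal LW)_k\le0$, and \eqref{eq:W} follows from $A_k\le b$.

In the second case we use \eqref{eq:C} with index $k+1$. If $\lambda_k=0$, then
$H_{k+1}-H_k=h(A_k-W_k)$. If $\lambda_k>0$, then $A_k=C_k$ and
$2(\lambda_{k+1}-\lambda_k)=C_k-C_{k+1}$, so
\[
 H_{k+1}-H_k=(\lambda_{k+1}-\lambda_k)^2+\lambda_k(C_k-C_{k+1})
 \ge h(A_k-W_k)+\lambda_k(W_{k-1}-W_k).
\]
For $k<n$ we also have $W_{k+1}=C_{k+2}$ and $\mu_{k+1}\le\mu_k$, so
$\mu_{k+1}(C_{k+2}-C_{k+1})\ge\mu_k(W_{k+1}-W_k)$. For $k=n$ both terms vanish.
This proves \eqref{eq:W}.

\paragraph{Step 2: averaging.}
Put $S=b_*+\theta\sum_km_kW_k$. Average \eqref{eq:W} against $m$, and use
\eqref{eq:kfe} and Jensen's inequality. This gives
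\[
 -\dot S\ge-\rho(S-b_*)+\theta\gamma R_1
 +\theta\,h\Bigl(\sum_km_k(A_k-W_k)\Bigr).
\]
Now $\theta h(x)\ge h(\theta x)$ and $\rho b_*\ge(1-\theta)\gamma R_1$. By
\eqref{eq:bstar},
\[
 -\dot S\ge-\rho S+\gamma R_1+h(b-2\theta Z-S),\qquad S(T)\ge U(T).
\]
Consider a time at which $U>S$. If $b\le U$, then $h(b-U)=0$. If $b>U$, then $Z=0$
by \eqref{eq:CU} and the hypothesis, and $h(b-U)\le h(b-S)$. In both cases
$\dot U-\dot S\ge\rho(U-S)\ge0$. So $(U-S)^+$ is nondecreasing and vanishes at
$T$. Hence $U\le S$.

\paragraph{Step 3: comparison with the choke price.}
With the convention $C_0=+\infty$, the function
$g(x)=x-b_*-\theta\sum_{k=0}^nm_k\min(C_k,x)$ is strictly increasing, since
$\theta<1$. Equation~\eqref{eq:bstar} gives $g(b)=2\theta Z\ge0$, while
$\min(C_k,U)\ge W_k$ gives $g(U)\le U-S\le0$. Therefore $U\le b$, and
$C_1\le b+w$ by \eqref{eq:CU}. Where $U<b$, the hypothesis gives $Z=0$. Where
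$U=b$, we have $2\theta Z=g(U)\le0$. In both cases $\epsilon Z=0$.
\end{proof}

Write $\langle f,g\rangle=\int_0^Te^{-rt}fg\,dt$ and $\|f\|^2=\langle f,f\rangle$.

\begin{lemma}\label{lem:energy}
Consider two Markovian equilibria, the second marked by tildes. Put
$\beta=b-\tilde b$ and
$d=\int_0^Te^{-rt}\sum_km_k(\lambda_k-\tilde\lambda_k)^2dt$, and define
$\tilde d$ in the same way with $\tilde m$. Then
\[
 \|\beta\|^2+\epsilon(d+\tilde d)\le\epsilon\langle\beta,Z-\tilde Z\rangle.
\]
\end{lemma}

\begin{proof}
For bounded sales rates $l_k\ge0$ with $l_0=0$, let $m^l$ be the resulting law
and put
\[
 \mathcal J(l;b)=\int_0^Te^{-rt}\sum_km^l_k\,[l_k(b-l_k)-R\mu_k]\,dt
 -e^{-rT}\sum_km^l_k(T)\Psi_k.
\]
Differentiating $e^{-rt}\sum_km^l_kV_k$ gives
\[
 \sum_km^0_kV_k(0)-\mathcal J(l;b)
 =\int_0^Te^{-rt}\sum_{k\ge1}m^l_k\,[\lambda_k^2-l_k(b-l_k-C_k)]\,dt.
\]
The bracket vanishes for $l=\lambda$. It is at least $(l_k-\lambda_k)^2$ in
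general, because $b-C_k\le2\lambda_k$. Thus
$\mathcal J(\lambda;b)-\mathcal J(\tilde\lambda;b)\ge\tilde d$, and likewise
$\mathcal J(\tilde\lambda;\tilde b)-\mathcal J(\lambda;\tilde b)\ge d$. Adding
yields $\langle\beta,Q-\tilde Q\rangle\ge d+\tilde d$. Finally,
$\epsilon(Q-\tilde Q)=\epsilon(Z-\tilde Z)-\beta$ by \eqref{eq:QZ}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
If $\omega(w)=0$, every $\omega$-selected equilibrium satisfies the hypothesis of
Lemma~\ref{lem:key}, since $C_k\le C_1$. If $w=0$, every Markovian equilibrium
does, since $C_k<b$ forces $z_k=0$. For two such equilibria,
$\epsilon Z=\epsilon\tilde Z=0$, so $b=\tilde b$ by Lemma~\ref{lem:energy}. The
path $b$ determines $V$, the sales rates, $m$, and the selected prices. Existence
is Proposition~\ref{prop:exist}.
\end{proof}

\section{Construction of Multiple Equilibria}\label{app:multi}

We prove Proposition~\ref{prop:multi}. In this appendix, paths are functions of
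the time to departure $\tau=T-t$, and primes denote derivatives in $\tau$. The
marginal values on $[0,\tau]$ depend only on $b$ on $[0,\tau]$, so they can be
studied before $T$ is chosen.

\paragraph{Step 1: parameters.}
Put $\zeta_0=z(b_*,\psi_1)$, which is positive because $P\ge1>b_*$, and
\[
 J=\max\{k:\psi_k>b_*\},\quad L=\zeta_0+2,\quad \Theta=\frac{2\psi_1}{b_*},\quad
 q=\frac{\min(1,\zeta_0)}{8},\quad \nu=\frac q\Theta.
\]
Note that $1\le J\le M$. Fix $\sigma>0$ such that $\psi_Je^{-3\sigma}>b_*$ and
$z(b_*,\psi_1e^{-3\sigma})\ge\frac34\zeta_0$. Let $\kappa>0$ be small, where
smallness depends only on the fixed data and not on $n$. Set
\[
 r=\kappa^4,\qquad \gamma=\frac{\nu r}{n},\qquad
 \delta=\frac{\kappa}{\theta(2+\kappa)},\qquad
 a=b_*\Bigl(1+\frac\kappa2\Bigr),\qquad \tau_1=\frac\sigma r.
\]
The initial distribution has mass $\delta$ at state $1$ and mass $1-\delta$ at
state $n$. The integer $n$ is chosen after $\kappa$. We require $n\ge2M$ and
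$\gamma R\le rb_*/2$, and add one more requirement in Step~4. Then
$r\le\rho\le2r$ and $\mu_k\le\nu r\le r$, while $\mu_k\ge\nu r/2$ for $k\le M$.

\paragraph{Step 2: estimates for paths near $b_*$.}
Let $\mathcal B$ be the set of continuous paths with $|b-b_*|\le L\kappa$. For
small $\kappa$ they take values in $[0,1]$. For $b\in\mathcal B$,
Equation~\eqref{eq:C} and Lemma~\ref{lem:structure} give
\begin{align}
 C_k'&\ge\lambda_k^2-\lambda_{k-1}^2-3rC_k,\label{eq:low}\\
 C_k'&\le-rb_*/2\quad\text{whenever }C_k\ge\max(b,b_*).\label{eq:up}
\end{align}
In particular $C_k\le\bar c:=\max(1,\psi_1)$. We also claim that, for a constant
$y\in[0,1]$ and $\tau\ge\tau_1/2$,
\begin{equation}\label{eq:sub}
 b\ge y\text{ on }[0,\tau]\quad\Longrightarrow\quad C_k(\tau)\ge y-8k\kappa^2.
\end{equation}
By Lemma~\ref{lem:structure}(ii), we may take $b\equiv y$. Put
$v=2/\tau+2\sqrt r$. For $r\le1/4$,
\[
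 (y-2kv)'=4k/\tau^2\le k(v^2-2r-2rv)\le(2k-1)v^2-2r-2rv.
\]
So $(y-2kv)_k$ is a subsolution of \eqref{eq:C}, written with $H_k=h(y-C_k)$. It
tends to $-\infty$ as $\tau\downarrow0$, and $v\le4\kappa^2$ for
$\tau\ge\tau_1/2$. This proves \eqref{eq:sub}.

Let $C^*$ correspond to $b\equiv b_*$, and put $\zeta=z(b_*,C_1^*)$. By
\eqref{eq:up}, $\zeta$ is nonincreasing, and $\zeta(0)=\zeta_0$. By
\eqref{eq:low}, $C_k\ge\psi_ke^{-3\sigma}$ on $[0,\tau_1]$. Hence, for all
$b\in\mathcal B$,
\begin{equation}\label{eq:window}
 C_J>b_*+L\kappa,\qquad \lambda_1=\dots=\lambda_J=0,\qquad
 \zeta\ge\tfrac34\zeta_0\qquad\text{on }[0,\tau_1].
\end{equation}
Lemma~\ref{lem:structure}(ii) gives $|C_1-C_1^*|\le L\kappa$. Since $z$ is
uniformly continuous on compact sets, there is $\xi=\xi(\kappa)\ge8L\kappa$,
independent of $n$ and tending to $0$ with $\kappa$, such that
\begin{equation}\label{eq:zclose}
 |z(y,C_1(\tau))-\zeta(\tau)|\le\xi/4
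 \quad\text{for all }b\in\mathcal B,\ \tau\ge0,\ |y-b_*|\le L\kappa.
\end{equation}

\paragraph{Step 3: the horizon and two sets of paths.}
The four paths
\[
 b_1=a-\kappa(\zeta+\xi),\quad b_2=a+\kappa(\tfrac14\zeta+\xi),\quad
 b_3=a+\kappa(\tfrac23\zeta-\xi),\quad b_4=a+\kappa(\zeta+\xi)
\]
belong to $\mathcal B$. Let $C^+$ correspond to $b_3$, and let $T$ be the first
time at which $C_1^+=b_4$. By \eqref{eq:window} and \eqref{eq:up},
$\tau_1<T\le\Theta/r$. Let $\tau_2$ be the first time at which $\zeta\le\xi/4$.
Since $z(b_4(T),C_1^+(T))=0$, Equations~\eqref{eq:zclose} and \eqref{eq:window}
give $\tau_1<\tau_2\le T$. Define
\[
 \mathcal K_{\rm lo}=\{b\in C[0,T]:b_1\le b\le b_2\},\qquad
 \mathcal K_{\rm hi}=\{b\in C[0,T]:b_3\le b\le b_4\}.
\]
These sets are nonempty, closed, and convex. They are disjoint because
$b_2(0)<b_3(0)$. We show that the map $\Gamma$ of Appendix~\ref{app:exist}
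preserves both.

\paragraph{Step 4: reduction to the small group.}
Fix $b\in\mathcal B$ and write $m=\delta m^s+(1-\delta)m^\ell$, where $m^s$ and
$m^\ell$ are the laws of firms starting at $1$ and at $n$. Fix $\tau$ and put
$\hat b=\Gamma(b)(\tau)$. This number solves \eqref{eq:bstar}, with $A_k$ and
$z_k$ evaluated at $\hat b$; denote these values by hats. In particular
$b_*\le\hat b\le\bar c$. Rearranging gives
\[
 \hat b=a+\kappa F(\hat b)+\mathcal E,\qquad
 F(y)=\sum_{k\ge1}m^s_k\,[z(y,C_k)-\lambda(y,C_k)],
\]
where $0\le\mathcal E\le\sum_km^\ell_k(\hat A_k+2\hat z_k)$. Each term
$\hat A_k+2\hat z_k$ is at most $\bar c+2\omega(\bar c)$, and it equals $C_k$ if
$C_k\le b_*$.

For $k\ge2$, Equation~\eqref{eq:C} gives $C_k'\le\gamma R+C_{k-1}$. Since
$C_k(0)=0$ for $k>M$, induction yields
$C_{M+j}(\tau)\le\gamma R(e^\tau-1)+\bar c\,\tau^j/j!$. Sales rates are at most
$1/2$, so $m^\ell$ has mass at most $T/n$ below $n/2$, by Markov's inequality. As
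$T\le\Theta/r$, it follows that $\mathcal E\to0$ as $n\to\infty$ with $\kappa$
fixed, uniformly in $b$ and $\tau$. Choose $n$ so that
$\mathcal E\le\kappa\xi/4$.

Because $F$ is nonincreasing, $\hat b$ lies between $b(\tau)$ and
$a+\kappa F(b(\tau))+\mathcal E$. Writing $F=F(b(\tau))$, it therefore suffices
to prove
\begin{equation}\label{eq:goal}
 \tfrac23\zeta-\xi\le F\le\zeta+\tfrac34\xi\ \text{ on }\mathcal K_{\rm hi},
 \qquad
 -\zeta-\xi\le F\le\tfrac14\zeta+\tfrac34\xi\ \text{ on }\mathcal K_{\rm lo}.
\end{equation}

The expected number of cancellations of any firm is at most $\nu rT\le q$. Hence
$\sum_{k\ge2}m_k^s\le q$ and $\sum_kkm^s_k\le2$. On $[0,\tau_1]$,
Equation~\eqref{eq:window} gives $\sum_km^s_k\lambda_k\le q/2\le\zeta/12$. For
$\tau\ge\tau_1$, Equation~\eqref{eq:sub} gives
$\lambda_k\le L\kappa+4k\kappa^2$. Thus, for all $b\in\mathcal B$,
\begin{equation}\label{eq:common}
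 \sum_km^s_k\lambda_k\le\frac\zeta{12}+\frac\xi4,\qquad
 m^s_1z_1\le\sum_km^s_kz_k\le(1-m^s_0)z_1,\qquad |z_1-\zeta|\le\frac\xi4.
\end{equation}
This proves the upper bound on $\mathcal K_{\rm hi}$ and the lower bound on
$\mathcal K_{\rm lo}$ in \eqref{eq:goal}.

\paragraph{Step 5: the small group waits on $\mathcal K_{\rm hi}$.}
For $b\in\mathcal K_{\rm hi}$, Lemma~\ref{lem:structure}(ii) gives
$C_1\ge C_1^+\ge b_4\ge b$ on $[0,T]$. So $\lambda_1\equiv0$, $m^s_0\equiv0$, and
$m^s_1\ge7/8$. By \eqref{eq:common},
$F\ge(\frac78-\frac1{12})\zeta-\frac12\xi\ge\frac23\zeta-\xi$.

\paragraph{Step 6: the small group sells on $\mathcal K_{\rm lo}$.}
Let $b\in\mathcal K_{\rm lo}$. For $\tau<\tau_2$ we have $z_1>0$, so $C_1>b$ and
$\lambda_1=0$. On $[\tau_2,T]$ we have $|b-a|\le2\kappa\xi$, and
$C_1(\tau_2)\ge b(\tau_2)$. If $C_1\le a-6\kappa\xi$ at a point of this interval,
then $\lambda_1\ge2\kappa^2$, and \eqref{eq:low} gives $C_1'\ge4r-3r>0$.
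Consequently,
\begin{equation}\label{eq:near}
 C_1\ge a-6\kappa\xi,\qquad\lambda_1\le4\kappa\xi\qquad\text{on }[\tau_2,T].
\end{equation}

Put $D_k=C_k^+-C_k+2\kappa\xi$. Since $b\le b_3+2\kappa\xi$,
Lemma~\ref{lem:structure}(ii) gives $D_k\ge0$. We first bound $D_{J+1}$ from
below. Because $\psi_{J+1}\le b_*$, Equation~\eqref{eq:up} gives
$C_{J+1}\le a+\kappa(\zeta_0/4+\xi)$. On $[0,\tau_1]$ we have
$b_3\ge a+\kappa(\zeta_0/2-\xi)$. Applying \eqref{eq:sub} to $C^+$ yields
\[
 D_{J+1}\ge\kappa\zeta_0/4-8(J+1)\kappa^2\ge\kappa\zeta_0/5
 \qquad\text{on }[\tau_1/2,\tau_1].
\]
On this interval, states $1,\dots,J$ make no sales under either path. Hence
$D_k'\ge-3rD_k+\frac12\nu rD_{k+1}$ for $k\le J$. Integrating successively for
$k=J,\dots,1$ gives
\[
 D_1(\tau_1)\ge c\kappa,\qquad
 c=\frac{\zeta_0}{5}\,e^{-3\sigma/2}\,\frac{(\nu\sigma/4)^J}{J!}.
\]
On $[\tau_1,T]$ we have $D_1'\ge-3rD_1-\lambda_1^2$. The definition of $T$ and
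\eqref{eq:near} give $D_1(T)\le10\kappa\xi$. Therefore
\[
 10\kappa\xi\ge ce^{-3\Theta}\kappa-4\kappa\xi\int_{\tau_2}^T\lambda_1\,d\tau.
\]
The constant $ce^{-3\Theta}$ depends on neither $\kappa$ nor $n$, and $\xi\to0$.
For small $\kappa$ we conclude that $\int_{\tau_2}^T\lambda_1\,d\tau\ge\log8$.

Construct a firm of the small group from independent Poisson clocks, obtaining
its cancellations by thinning a clock of rate $\nu r$. With probability at least
$1-q-\frac18\ge\frac34$, that clock never rings and the sales clock of state $1$
rings while $\tau\ge\tau_2$. Thus $m^s_0\ge3/4$ on $[0,\tau_2]$, where
\eqref{eq:common} gives $F\le z_1/4\le\zeta/4+\xi/16$. On $[\tau_2,T]$ we have
$F\le z_1\le\xi/2$. This completes the proof of \eqref{eq:goal}.

Schauder's theorem now gives a fixed point of $\Gamma$ in each of the two
disjoint sets. At departure, the mass of the small group at state $0$ is zero in
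one equilibrium and at least $3\delta/4$ in the other. In the first,
$\lambda_1\equiv0$, so the total mass at state $0$ is also zero. The inventory
distributions therefore differ.\qed

\section{Uniqueness above the Threshold}\label{app:bench}

We return to calendar time. If a firm's sales rate never exceeds the arrival rate
of $Y$, the usual coupling keeps its number of bookings below $Y$. Moreover, $Y$
is stochastically increasing in its initial state, and one additional initial
booking raises it by at most one.

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
Take two selected equilibria, labeled so that $\tilde d\le d$ in
Lemma~\ref{lem:energy}. Write $Z-\tilde Z=Z_1+Z_2$, where
$Z_1=\sum_k(m_k-\tilde m_k)z_k$ and $Z_2=\sum_k\tilde m_k(z_k-\tilde z_k)$.

Fix $t$. Let $u_k(s)$ be the expected excess quote at time $t$, in the first
equilibrium, of a firm in state $k$ at time $s$. Then $\dot u+\mathcal Lu=0$, and
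differentiating $\sum_k\tilde m_ku_k$ gives
\[
 Z_1(t)=\int_0^t\sum_{k\ge1}\tilde m_k(\lambda_k-\tilde\lambda_k)
 (u_{k-1}-u_k)\,ds.
\]
Both $u_{k-1}(s)$ and $u_k(s)$ lie between $0$ and
$\mathbb E[\phi(t,Y_t+1)\mid Y_s=n-k]$. By Jensen's inequality and the coupling,
$\sum_k\tilde m_k(u_{k-1}-u_k)^2\le\mathbb E[\phi(t,Y_t+1)^2]$. The
Cauchy--Schwarz inequality gives
$Z_1(t)^2\le r^{-1}e^{rt}\,\tilde d\,\mathbb E[\phi(t,Y_t+1)^2]$. Hence
$\|Z_1\|^2\le I\tilde d/r$, and
\begin{equation}\label{eq:Z1}
 \langle\beta,Z_1\rangle\le2\tilde d+\frac{I}{8r}\|\beta\|^2.
\end{equation}

Next put $E_k=C_k-\tilde C_k$ and $N=\max_{1\le k\le n}E_k^2$. We have
$H_k-\tilde H_k=\ell_k(\beta-E_k)$, where $\ell_0=0$ and $\ell_k$ is the average
of $h'$ between $b-C_k$ and $\tilde b-\tilde C_k$. Thus
$0\le\ell_1\le\dots\le\ell_n\le\Lambda$, and
\[
 -\dot E_k=-\rho E_k+(\ell_k-\ell_{k-1})(\beta-E_k)+\ell_{k-1}(E_{k-1}-E_k)
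 +\mu_k(E_{k+1}-E_k).
\]
At a maximizing index, $E_k(\beta-E_k)\le\beta^2/4$ gives
$-\dot N\le-2rN+\Lambda\beta^2/2$. Since $N(T)=0$, it follows that
$\int_0^Te^{-rt}N\,dt\le\Lambda\|\beta\|^2/(2r)$. The formula
$z_k=\min\{P-b,(C_k-b)^+/2\}$ shows that
$z_k-\tilde z_k=s_1(E_k-\beta)/2-s_2\beta$ for some $s_1,s_2\in[0,1]$. So
$\beta(z_k-\tilde z_k)\le E_k^2/8$, and
\begin{equation}\label{eq:Z2}
 \langle\beta,Z_2\rangle\le\frac{\Lambda}{16r}\|\beta\|^2.
\end{equation}
Lemma~\ref{lem:energy} with \eqref{eq:Z1} and \eqref{eq:Z2} yields
$16r\|\beta\|^2\le\epsilon(\Lambda+2I)\|\beta\|^2$. Hence $\beta=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
For the data \eqref{eq:bench}, we have $n=120$, $\theta=1/6$, $\rho=0.045$,
$\gamma T=1$, and $\gamma R/\rho=1/30$. Also $\psi_k=\chi(n-k)$, where
$\chi(y)=0.2(y-99.5)^+$. Consider any selected equilibrium, and note that
$A_k+2z_k\le C_k$ for $k\ge1$.

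\paragraph{A first bound on $b$.}
Equation~\eqref{eq:bstar} gives $b\le1+(C_1-1)^+/6$. Where $C_1>1$, we therefore
have $\lambda_1=0$ and $-\dot C_1\le-\rho(C_1-1)$. So
$(C_1-1)^+\le2.9e^{-\rho(T-t)}$, and
\[
 b/2\le\Lambda_0(t):=0.5+0.25e^{-\rho(T-t)}.
\]

\paragraph{An improved bound on $b$.}
Let $Y^0$ be the booking chain with arrival rate $\Lambda_0(t)$, and put
\[
 \bar C_k(t)=\tfrac1{30}+\mathbb E[\chi(Y^0_T)\mid Y^0_t=n-k],
 \qquad 0\le k\le n.
\]
Jensen's inequality gives $\bar C_0\ge\chi(100+20/e)>1.5\ge b$, so
$h(b-\bar C_0)=0$. Moreover,
$h(b-\bar C_k)-h(b-\bar C_{k-1})\le\Lambda_0(\bar C_{k-1}-\bar C_k)$ and
$\rho\bar C_k\ge\gamma R$. The backward equation of $Y^0$ then shows that
$\bar C$ is a supersolution of \eqref{eq:C}. By \eqref{eq:bstar} and the
coupling,
\[
 b\le\tfrac56+\tfrac16\sum_km_k\bar C_k
 \le\tfrac56+\tfrac16\bigl(\tfrac1{30}+\mathbb E\chi(Y^0_T)\bigr).
\]
By monotonicity, we may replace the initial number of bookings by $80$ or $50$,
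each with probability $1/2$. Given this number, $Y_T^0$ is a sum of independent
binomial and Poisson variables, so its variance is at most its mean. The two
means are at most $97.7$ and $86.7$. If $\bar y$ is such a bound and
$x=99.5-\bar y$, then
$\mathbb E(Y_T^0-99.5)^+\le\frac12(\sqrt{\bar y+x^2}-x)$. This is less than
$4.2$ and $1.6$, respectively. Hence $\mathbb E\chi(Y_T^0)\le0.58$ and
$b\le0.94$. We take $\Lambda=0.47$.

\paragraph{The excess quotes.}
Since $-\frac56\rho+\gamma R+h(0.94-\frac56)<0$, Equation~\eqref{eq:C} gives
$-\dot C_k\le-\rho(C_k-\frac56)$ whenever $C_k\ge\frac56$. Also $b\ge\frac56$, so
$z_k\le\frac12(\psi_k-\frac56)^+e^{-\rho(T-t)}$. We may therefore take
\[
 \phi(t,y)=0.1\,(y-103.6)^+e^{-\rho(T-t)}.
\]
Starting from $80$ and $50$, the mean of $Y_t$ is at most $88.9$ and $77.9$ on
$[0,T]$. The binomial and Poisson decomposition gives
$\mathbb Ee^{Y_t/5}\le\exp(0.2215\,\mathbb EY_t)$ in each case. Using
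$(x^+)^2\le(10/e)^2e^{x/5}$, we obtain
\[
 \mathbb E\bigl[((Y_t-102.6)^+)^2\bigr]
 \le\frac{13.54}{2}\bigl(e^{-0.828}+e^{-3.265}\bigr)<3.25.
\]
Thus $I\le0.0325/(2\rho)<0.37$, and $\epsilon(\Lambda+2I)<0.49<0.64=16r$.
Proposition~\ref{prop:crit} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ayd{\i}n et~al.(2025)]{APS}
B.~Ayd{\i}n, E.~Parmaks{\i}z, and R.~Sircar.
Fare game: a mean field model of stochastic intensity control in dynamic ticket
pricing. arXiv:2506.13088, version of December 2025.

\bibitem[Bardi and Fischer(2019)]{BF}
M.~Bardi and M.~Fischer.
On non-uniqueness and uniqueness of solutions in finite-horizon mean field games.
\emph{ESAIM Control Optim. Calc. Var.}, 25:44, 2019.

\bibitem[Camilli et~al.(2024)]{CLT}
F.~Camilli, M.~Lauri\`ere, and Q.~Tang.
Learning equilibria in Cournot mean field games of controls.
arXiv:2405.01812, 2024.

\bibitem[Cecchin et~al.(2019)]{CDFP}
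A.~Cecchin, P.~Dai~Pra, M.~Fischer, and G.~Pelino.
On the convergence problem in mean field games: a two state model without
uniqueness. \emph{SIAM J. Control Optim.}, 57:2443--2466, 2019.

\bibitem[Cecchin et~al.(2026)]{CDF}
A.~Cecchin, L.~Di~Persio, and N.~Fraccarolo.
A uniqueness result for finite-state mean field games with non-separable
Hamiltonian. arXiv:2607.22537, 2026.

\bibitem[Chan and Sircar(2015)]{CS}
P.~Chan and R.~Sircar.
Bertrand and Cournot mean field games.
\emph{Appl. Math. Optim.}, 71:533--569, 2015.

\bibitem[Chen and Nakano(2026)]{CN}
Y.~Chen and Y.~Nakano.
Mean field games in dynamic ticket pricing with overselling and cancellations.
arXiv:2611.02402, 2026.

\bibitem[Gallego and van Ryzin(1994)]{GvR}
G.~Gallego and G.~van Ryzin.
Optimal dynamic pricing of inventories with stochastic demand over finite
horizons. \emph{Management Sci.}, 40:999--1020, 1994.

\bibitem[Gomes et~al.(2013)]{GMS}
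D.~A. Gomes, J.~Mohr, and R.~R. Souza.
Continuous time finite state mean field games.
\emph{Appl. Math. Optim.}, 68:99--143, 2013.

\bibitem[Graber et~al.(2020)]{GIN}
P.~J. Graber, V.~Ignazio, and A.~Neufeld.
Nonlocal Bertrand and Cournot mean field games with general nonlinear demand
schedule. arXiv:2002.11055, 2020.

\bibitem[Graber and Mouzouni(2017)]{GM}
P.~J. Graber and C.~Mouzouni.
Variational mean field games for market competition. arXiv:1707.07853, 2017.

\bibitem[Lasry and Lions(2007)]{LL}
J.-M. Lasry and P.-L. Lions.
Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem[Ledvina and Sircar(2011)]{LS}
A.~Ledvina and R.~Sircar.
Dynamic Bertrand oligopoly. \emph{Appl. Math. Optim.}, 63:11--44, 2011.

\bibitem[Walter(1970)]{W}
W.~Walter. \emph{Differential and Integral Inequalities}. Springer, 1970.

\bibitem[Zhao and Zheng(2000)]{ZZ}
W.~Zhao and Y.-S. Zheng.
Optimal dynamic pricing for perishable assets with nonhomogeneous demand.
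\emph{Management Sci.}, 46:375--388, 2000.

\end{thebibliography}
\end{document}
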